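# On a logarithm law for local optimality in a class of nonlinear integer programming problems

Claude

*Autonomous unpublished manuscript*

An integer program is much easier to handle if a solution which no small change improves is already the best one. Burr and Graham [1] found a nonlinear family with this property: when jobs of two incommensurable lengths are shared among machines under a strictly convex cost, it is enough to rearrange two machines at a time. They expected a similar result for three lengths, perhaps with three machines at a time. We show that for almost every choice of $d\ge 3$ lengths, no fixed number of machines serves for all strictly convex costs. Nevertheless very few are needed. The right number is $(\log B)^{d-1+o(1)}$, where $B$ bounds the mean load.

The problem is as follows. Let $d=m+1\ge2$, let $a=(a_0,\dots,a_m)$ be a vector of positive *lengths* with $a_0=1$, and write $h(x)=a\cdot x$. Let $\mathbb N$ denote the nonnegative integers. Given a strictly convex $f:\mathbb R\to\mathbb R$, a vector $b\in\mathbb N^d$, and *shifts* $\gamma_1,\dots,\gamma_r\in[0,D]$, minimize

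$$\sum_{i=1}^r f\big(h(x^i)+\gamma_i\big)$$

subject to

$$\sum_{i=1}^r x^i=b,\qquad x^i\in\mathbb N^d .$$

The case treated in [1] is $d=2$, $D=0$. The shifts and the higher dimension are the two extensions proposed there.

A feasible $(x^1,\dots,x^r)$ is an *allocation*, and $h(x^i)+\gamma_i$ is its $i$-th *load*. An allocation is *$k$-optimal* if no cheaper allocation differs from it in at most $k$ indices. For $B\ge2$, let $k(a,B,D)$ be the least $k\ge2$ such that every $k$-optimal allocation is optimal, for all $f$, all $r$, all shifts in $[0,D]$, and all $b$ with $h(b)\le rB$. This number is nondecreasing in $B$ and $D$. The theorem of [1] says that $k(a,B,0)=2$ if $d=2$ and $a_1$ is irrational. Our main result is the following.

**THEOREM 1:** *Let $d\ge3$. For almost every $(a_1,\dots,a_m)\in(0,\infty)^m$ and every fixed $D\ge0$,*

$$\lim_{B\to\infty}\frac{\log k(a,B,D)}{\log\log B}=d-1 .$$

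The lower bound holds without shifts and with a single function $f$, which depends on $a$. The upper bound comes from an estimate for individual vectors $a$. Write $\|t\|$ for the distance from $t$ to the nearest integer, and put

$$\psi(N)=\min_{0\le i\le m}\ \min_{1\le n\le N}\ n\prod_{j\ne i}\|na_j/a_i\| .$$

For $d=3$ these are the products of Littlewood's conjecture.

**THEOREM 2:** *Let $a_j/a_i$ be irrational whenever $i\ne j$. Then $k(a,B,D)\le C/\psi(CB^{d-1})$, where $C$ depends only on $a$ and $D$.*

The method also gives an algorithm.

**THEOREM 3:** *Fix $d$ and $D$. For almost every fixed $a$, an optimal allocation can be found in a number of steps polynomial in $r$ and $\log B$. Here a step is a real arithmetic operation, a comparison, or an evaluation of $f$.*

Later work on such problems has mostly concerned algorithms for rational data. For identical machines and the makespan objective, polynomial algorithms are known for two lengths [12] and for any fixed number [4], and the problem is fixed-parameter tractable in $d$ [9]. Convex polynomial costs are treated in [7], when the number of different machine types is bounded. For arbitrarily many different shifts, the reduction of Koutecký and Zink [10] shows that our problem is NP-hard if the lengths are part of the input, already for $d=6$, $D=1$ and $f(t)=t^2$. Theorem 3 allows all the shifts to be different.

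The closest analogue of Theorems 1 and 2 known to us is due to Haynes and Marklof [6]. They showed that the bounded number of gaps in the three gap theorem becomes unbounded almost everywhere in higher dimension, and that Littlewood products control this failure.

The proofs rest on eight lemmas. The first three give the upper bound, by confining a smallest improvement to a box with few lattice points. The other five give the lower bound, by turning a good rational approximation of $a$ into an allocation which is hard to improve.

Throughout, $C$ denotes constants depending only on $a$ and $D$. Put $a^*=\max a_j$.

**LEMMA 1:** *In a 2-optimal allocation, any two of the numbers $h(x^i)$ differ by at most $D+a^*$.*

Proof: If $h(x^i)-h(x^l)>D+a^*$, then $x^i\neq0$ and the $i$-th load exceeds the $l$-th by more than $a^*$. Moving one job from $i$ to $l$ puts both new loads strictly between the old ones, which lowers the cost. ∎

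Set $X=(B+2D+2a^*)/\min a_j$. By Lemma 1, $X$ bounds every coordinate in a 2-optimal allocation. By a second application, it still does so after any subset of the indices has been rearranged optimally.

We will use Khinchin's flatness theorem (see [8]). There is an $\omega=\omega(d)\ge1$ such that, on any convex body in $\mathbb R^s$, $s\le d$, containing no integer point, some nonzero integral linear form varies by at most $\omega$. Assume the hypothesis of Theorem 2 and put

$$\Psi=1/\psi\big(\omega(1+X)^m\big)\ge 1 .$$

**LEMMA 2:** *Fix an index $j_0$. Let $0\le Z_j\le X$ for $j\ne j_0$, and let $P=\prod_{j\ne j_0}(1+Z_j)$.*

*(a) There is a $w\le\min(a^*,C\Psi/P)$ such that every real number is within $w$ of some $h(z)$, where $z\in\mathbb Z^d$ and $0\le z_j\le Z_j$ for $j\neq j_0$.*

*(b) For $\lambda\ge1$ and $W\ge0$, every translate of the set*

$$|z_j|\le\lambda(1+Z_j)\quad(j\ne j_0),\qquad |h(z)|\le\lambda W$$

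*contains at most $C\lambda^d(PW+\Psi)$ integer points.*

Proof: After relabelling and rescaling we may take $j_0=0$. Let $w=\min(1,(1+\omega)^d\Psi/P)$. If $w=1$, then (a) follows by varying $z_0$ alone. Suppose that $w<1$ and that (a) fails for the number $t$.

Let $J=\{j\ne0:Z_j>\omega\}$, and set $z_j=0$ for the other $j\ne0$. The parallelepiped given by $0\le z_j\le Z_j$ $(j\in J)$ and $|h(z)-t|\le w$ has no integer point. Hence some nonzero integral form

$$nz_0+\sum_{j\in J}p_jz_j=nh(z)-\sum_{j\in J}(na_j-p_j)z_j$$

satisfies $2|n|w+\sum_{j\in J}|na_j-p_j|Z_j\le\omega$. If $n=0$, this forces every $p_j$ to vanish. So $1\le|n|\le\omega/(2w)\le\omega P$. Also $\|na_j\|\le(1+\omega)/(1+Z_j)$ for all $j\neq0$, trivially so if $j\notin J$. Therefore

$$\frac1\Psi\le|n|\prod_{j\neq0}\|na_j\|\le\frac{\omega(1+\omega)^m}{2wP}<\frac1\Psi ,$$

a contradiction.

By (a), the integer translates of $R=\{|z_j|\le1+Z_j\ (j\neq0),\ |h(z)|\le w\}$ cover $\mathbb R^d$. Thus $R$ contains a fundamental domain of $\mathbb Z^d$, and a set $Q$ has at most $\operatorname{vol}(Q+R)$ integer points. This gives (b). ∎

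Consider a finite family of vectors in $\mathbb N^d$, each attached to an index and so having a load. Let $X_j$ be their largest $j$-th coordinate, and choose $j_0$ with $X_{j_0}$ greatest. Let $W$ be the largest load minus the smallest. We call the $X_j$ and these two loads the *extremes* of the family, and we call

$$V=W\prod_{j\ne j_0}(1+X_j)$$

its *volume*. The next lemma says that a fractional allocation of large volume on a few indices is beaten by an integral one.

**LEMMA 3:** *There is a constant $C_1=C_1(a,D)$ with the following property. Let $U$ be a set of $q\le2d+3$ indices. For $i\in U$, let $u^i,v^i\in\mathbb N^d$ have coordinates at most $X$, and give them nonnegative weights $1-\theta_i$ and $\theta_i$. Suppose that their weighted sum $b'$ is integral, that each extreme is attained by a vector of weight at least $1/2$, and that $V>C_1\Psi$. Then there are $x^i\in\mathbb N^d$ $(i\in U)$ with sum $b'$ such that*

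$$\sum_{i\in U} f(h(x^i)+\gamma_i)<\sum_{i\in U}\Big[(1-\theta_i)f(h(u^i)+\gamma_i)+\theta_if(h(v^i)+\gamma_i)\Big].$$

Proof: Say $j_0=0$. Since $V\le C(1+X_0)^d$, a large choice of $C_1$ makes $X_0$ as large as we please. We have $b'_j\ge X_j/2$ for all $j$. Let $\bar t=(h(b')+\sum_{U}\gamma_i)/q$ be the weighted mean load, and take $Z_j=cX_j$ with a small constant $c\le1/(4d+6)$.

For each index of $U$ but the last, Lemma 2(a) gives a vector $x^i=\lfloor b'/q\rfloor-z^i$, with $0\le z^i_j\le Z_j$ for $j\ne0$, whose load is within $w$ of $\bar t$. Give the remainder of $b'$ to the last index. Its load is then within $qw$ of $\bar t$.

The coordinates with $j\ne0$ are nonnegative, since $Z_j\le b'_j/q$. Moreover $|h(z^i)|\le C$, so $|z^i_0|\le C(1+cX_0)$ with $C$ independent of $c$. Thus for every $i\in U$,

$$x^i_0\ge X_0/(2q)-C(1+cX_0)\ge0,$$

if $c$ is small and then $C_1$ is large. With $c$ fixed, $w\le C\Psi W/V\le W/(4q^2)$ for large $C_1$. So all the new loads are within $W/(4q)$ of $\bar t$.

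By subtracting an affine function, we may assume that $f(\bar t)=0$ and $f>0$ elsewhere. The weighted absolute deviations of the old loads from $\bar t$ add up to at least $W/2$. The positive and the negative deviations therefore contribute at least $W/4$ each. Apply Jensen's inequality to the positive parts and to the negative parts separately. The right side of the asserted inequality is then at least

$$q\,f\big(\bar t+W/(4q)\big)+q\,f\big(\bar t-W/(4q)\big).$$

Both terms are positive, and the left side is at most the larger of them. ∎

We turn to the lemmas for the lower bound. In these, $D=0$, $m\ge2$, and the lengths are linearly independent over the rationals, so that $h$ is one-to-one on $\mathbb Z^d$. The first is a version, for our restricted costs, of the fact that circuits belong to the universal Gröbner basis of a toric ideal [14].

**LEMMA 4:** *Let $f(t)-\varepsilon t^2$ be convex for some $\varepsilon>0$, and let $\pi$ be a linear form. Let $z^1,\dots,z^s$ be distinct points minimizing $f(h(x))+\pi(x)$ on $\mathbb N^d$. Suppose that the integer solutions of $\sum c_lz^l=0$, $\sum c_l=0$ are exactly the integer multiples of one nonzero vector $c$. Then $k(a,B,0)\ge\frac12\sum|c_l|$ whenever $B\ge\max h(z^l)$.*

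Proof: Put $r=\frac12\sum|c_l|$. Let $A$ and $A'$ use the points $z^l$ with multiplicities $c^+$ and $c^-$, the positive and negative parts of $c$. They have the same size $r$ and the same total $b$. Both are optimal, since $\pi$ contributes the same amount to every allocation. An allocation using only the $z^l$ has multiplicities $c^+-jc\ge0$ for some integer $j$. Hence $j$ is $0$ or $1$, and the allocation is $A$ or $A'$ up to order.

Only finitely many $x$ satisfy $0\le x\le b$, and their values $h(x)$ are distinct. Adding a small multiple of a smooth function of compact support keeps $f$ strictly convex. So we may raise $f$ slightly at all these values except the $h(z^l)$, making $A$ and $A'$ the only optima. We then raise $f$, by much less, at one load of $A$.

Now the only allocations cheaper than $A$ are the rearrangements of $A'$, and these differ from $A$ at every index. Thus $A$ is $(r-1)$-optimal but not optimal. ∎

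By an *approximation* we mean an integer vector $(n,p_1,\dots,p_m)$, with $n\ge1$ and greatest common divisor 1, whose errors $e_j=na_j-p_j$ satisfy

$$0<e_1\le\tfrac12,\qquad -\tfrac12\le e_2,\dots,e_m<0 .$$

Its *product* is $\eta=n\prod|e_j|$. We call it *$K$-regular* if $\prod|e_jx_j|>\eta/K$ for every nonzero $x\in\mathbb Z^m$ such that $n\mid p\cdot x$ and all $|e_jx_j|\le1$.

An approximation supplies convenient coordinates. For $x\in\mathbb Z^d$ put

$$\xi=nx_0+\sum_{j=1}^mp_jx_j,\qquad y_j=|e_j|x_j,\qquad Y=y_2+\dots+y_m,\qquad H=nh(x).$$

Then

$$H=\xi+y_1-Y. \tag{1}$$

The integer points with $\xi=t$ form the $t$-th *layer*. We identify a point of a given layer with $y=(y_1,\dots,y_m)$. Each layer then becomes a translate of one lattice $\Gamma\subset\mathbb R^m$ of determinant $\eta$. Let $E_t$ be the part of the $t$-th layer in $[0,1]^m$.

In Lemmas 5 to 7 we fix a $K$-regular approximation with $K\ge m^m$. Constants implied by $O(\cdot)$ depend only on $m$.

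**LEMMA 5:** *A closed box of volume $v>0$, with sides parallel to the axes and of length at most 1, contains at most $1+Kv/\eta$ points of a given layer. It contains at least one if $v\ge K^m\eta$.*

Proof: Cut the box into $\lceil Kv/\eta\rceil$ equal slices. By regularity, no slice contains two points of a layer.

For the second assertion, let $s_j$ be the sides, and let $\lambda_1\le\dots\le\lambda_m$ be the successive minima of $\Gamma$ in the norm $\max|y_j|/s_j$. Regularity gives $\lambda_1\ge(\eta/(Kv))^{1/m}$, and Minkowski's second theorem gives $\lambda_1\cdots\lambda_m\le\eta/v$. Hence

$$\lambda_m\le(K^{m-1}\eta/v)^{1/m}\le1/m .$$

So every point of $\mathbb R^m$ is within $m\lambda_m/2\le1/2$ of the layer in this norm. The box is a ball of radius $1/2$. ∎

We now find a set of minimizers in the first layer which has full dimension but is very thin in the direction $y_1$.

**LEMMA 6:** *Let $\eta\le K^{-c_0}$, where $c_0=c_0(m)$ is sufficiently large. There are numbers $H_0\in[3/4,4/5]$, $\mu\ge K^{-O(1)}/\eta$, and $\nu_2,\dots,\nu_m\in[-1,1]$ such that the set $F$ of minimizers on $E_1$ of*

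$$(H-H_0)^2+\mu y_1-\sum_{j\ge2}\nu_jy_j$$

*affinely spans the layer. Every point of $F$ has $H>1/2$ and $y_1\le1/\mu$.*

Proof: Put $\sigma_0=1/(1000m^3)$, $\delta(\sigma)=K^m\eta/\sigma^{m-1}$, and $\delta=\delta(\sigma_0)$. By Lemma 5, at most $K^{O(1)}$ points of $E_1$ have $y_1\le4\delta$. We can therefore choose $H_0\in[3/4,4/5]$ at distance at least $g$ from all their values of $H$, where $K^{-O(1)}\le g\le\sigma_0$.

Define the point $c$ by $c_1=2\delta$ and $c_j=(1-H_0)/(m-1)$ for $j\ge2$. By (1), on the first layer

$$\varphi(y):=(H-H_0)^2=\Big(y_1-\sum_{j\ge2}(y_j-c_j)\Big)^2 .$$

Suppose a real point $y$ has $\delta(\sigma)\le y_1\le1/2$ and $\sigma\le y_j\le1/2$ for $j\ge2$. There are $2^m$ boxes with a corner at $y$ and sides $\delta(\sigma),\sigma,\dots,\sigma$, and each contains a point of $E_1$ by Lemma 5. These points meet every closed orthant at $y$, so $y$ lies in their convex hull. Consequently, any affine function $\ell$ with $\ell\le\varphi$ on $E_1$ satisfies

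$$\ell(y)\le\Big(2y_1+\sum_{j\ge2}|y_j-c_j|+(m-1)\sigma\Big)^2. \tag{2}$$

The same observation shows that $c$ is interior to the convex hull of $E_1$. Take a facet above $c$ of the lower convex hull of the points $(y,\varphi(y))$, $y\in E_1$. It gives an affine function

$$\ell(y)=\ell(c)-\mu(y_1-c_1)+\sum_{j\ge2}\nu_j(y_j-c_j)$$

with $\ell\le\varphi$ on $E_1$. The set $F$ on which equality holds spans the layer and has $c$ in its convex hull. It is the set of minimizers in the statement.

When $c$ is written as a convex combination of $F$, at least half the weight falls on points with $y_1\le4\delta$. Hence $\ell(c)\ge g^2/2$.

Let $\mathbf i_j$ be the unit vectors. Applying (2) with $\sigma=\sigma_0$ at $c-\delta\mathbf i_1$ and at $c\pm\sigma_0\mathbf i_j$ gives

$$\ell(c)+\mu\delta\le(m\sigma_0)^2,\qquad |\nu_j|\le4m^2\sigma_0 .$$

Next take $\sigma=g/(2m)$ and apply (2) at $c+\delta(\sigma)\mathbf i_1$. For large $c_0$ this point has $2y_1\le\sigma$, so $\ell(c)-\mu\delta(\sigma)\le g^2/4$. Therefore

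$$\mu\ge \frac{g^2}{4\delta(\sigma)}\ge K^{-O(1)}/\eta .$$

Finally, on $F$,

$$(H-H_0)^2+\mu y_1=\ell(c)+2\mu\delta+\sum_{j\geq2}\nu_j(y_j-c_j)\le2(m\sigma_0)^2+4m^3\sigma_0<\frac1{100}.$$

This gives $H>1/2$ and $y_1\le1/\mu$. ∎

The next step produces two minimizers in layer 0 which are far apart in the direction $y_1$. To move one machine from one of them to the other, we must collect jobs of length $a_1$ from a great many machines at points of $F$.

**LEMMA 7:** *If $B\ge C/\min|e_j|$, then $k(a,B,0)\ge K^{-O(1)}/\eta$.*

Proof: We may assume $\eta\le K^{-c_0}$ with $c_0$ large, since otherwise there is nothing to prove. We work at first on $\Omega=\mathbb Z\times\mathbb N^m$, leaving $x_0$ unrestricted. Let

$$G^*=y_1+Y+|H-\tfrac12| .$$

By (1), $G^*\ge|\xi-\frac12|\ge\frac12$ on $\Omega$, and $G^*>1$ outside $E_0\cup E_1$. Also

$$G^*=\tfrac12+2y_1+2(\tfrac12-H)^+\ \text{ on }E_1,\qquad G^*=\tfrac12+2Y+2(H-\tfrac12)^+\ \text{ on }E_0 .$$

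With the numbers of Lemma 6, define for $|\kappa|\le1$

$$G_\kappa=G^*+\kappa(\tfrac12-H)^++\frac2\mu\Big[(H-H_0)^2-\sum_{j\ge2}\nu_jy_j\Big].$$

For every such $\kappa$, the minimum of $G_\kappa$ on $E_1$ is attained on all of $F$ and equals $\frac12+O(1/\mu)$.

Put $\rho=1/\mu+(100K^m\eta)^{1/(m-1)}$. Then $\rho^{m-1}\le K^{O(1)}\eta$, so $\rho$ is small. On $E_0$,

$$G_\kappa=\tfrac12+2Y+2(H-\tfrac12)^++\kappa(\tfrac12-H)^++O(\rho). \tag{3}$$

By Lemma 5, $E_0$ contains points $v$ and $v'$ with $y_2,\dots,y_m\le\rho$, and with $y_1(v)\in[0,0.01]$ and $y_1(v')\in[0.49,0.5]$. Let $\kappa_0$ be a sufficiently large constant multiple of $\rho$.

For $\kappa=\kappa_0$, the value of (3) at $v'$ is at most $\frac12+0.02\kappa_0+O(\rho)$. At any point with $H\le\frac14$ it is at least $\frac12+\frac14\kappa_0-O(\rho)$. So all minimizers on $E_0$ have $H>\frac14$.

For $\kappa=-\kappa_0$, the value at $v$ is at most $\frac12-0.49\kappa_0+O(\rho)$. At any point with $H\ge\frac14$ it is at least $\frac12-\frac14\kappa_0-O(\rho)$. So all minimizers have $H<\frac14$.

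Since $E_0$ is finite, some $\kappa\in[-\kappa_0,\kappa_0]$ has two distinct minimizers $z,z'$ on $E_0$. Fix this $\kappa$. By (3) the minimum is $\frac12+O(\rho)$, and $Y=O(\rho)$ at both points. Regularity, applied to $z-z'$, now gives

$$|y_1(z)-y_1(z')|\ge K^{-O(1)}. \tag{4}$$

Choose $\zeta=O(\rho)$ so that $G=G_\kappa+\zeta\xi$ has the same minimum on $E_0$ as on $E_1$. This minimum is $\frac12+O(\rho)$. Each of $y_j$, $|H-\frac12|$ and $|\xi|/2$ is at most $G^*$, so $G\ge(1-O(\rho))G^*$ on $\Omega$. Hence $G$ exceeds the common minimum outside $E_0\cup E_1$. It follows that $z$, $z'$ and the points of $F$ minimize $G$ on all of $\Omega$.

Now $G$ is a linear form plus $f(h(x))$, where

$$f(t)=|nt-\tfrac12|+\kappa(\tfrac12-nt)^++\frac2\mu(nt-H_0)^2 .$$

This $f$ is as required in Lemma 4. Our minimizers have $|h|\le m$ and $0\le x_j\le1/|e_j|$ for $j\ge1$. Adding any integer $M\ge C/\min|e_j|$ to $x_0$ therefore puts them in $\mathbb N^d$, with loads within $m$ of $M$. We do this and replace $f(t)$ by $f(t-M)$.

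Choose affinely independent $z^0,\dots,z^m\in F$. Together with $z$ they are affinely independent in $\mathbb R^d$. So after $z'$ is adjoined there is just one affine relation, up to scale. Applying $\xi$ shows that its primitive integral form is

$$N(z-z')=\sum_lc_lz^l,\qquad \sum_l c_l=0,\qquad N\ge1 .$$

Applying $y_1$, and using (4) and Lemma 6, we get $K^{-O(1)}\le\sum|c_l|/\mu$. The result follows from Lemma 4 and the lower bound for $\mu$. ∎

It remains to find regular approximations with small product. We use the convergence half of Gallagher's theorem [3]. For almost every $\alpha\in\mathbb R^m$ and every $\varepsilon>0$ there is a $c>0$ such that

$$n\prod_{j=1}^m\|n\alpha_j\|\ge c(\log2n)^{-m-\varepsilon}\qquad(n\ge1). \tag{5}$$

The divergence half does not give the signs, the regularity, or the presence of solutions at every scale. We obtain these by the usual moment methods of metric Diophantine approximation.

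**LEMMA 8:** *Let $0<\varepsilon<1/2$. For almost every $a$, and every sufficiently large power of two $L$, there is an $L^{2\varepsilon}$-regular approximation with $\eta\le L^{-m+\varepsilon}$ and all $|e_j|>2^{-3L}$.*

Proof: The statement depends only on the $a_j$ modulo 1, so we take them independent and uniform on $[0,1)$. Put $\eta_0=L^{-m+\varepsilon}$ and $K=L^{2\varepsilon}$, and let $\tau$ be the divisor function. For $t\in\mathbb N^m$ put $|t|=\sum t_j$ and $N_t=\eta_02^{|t|}$. Let $I_j$ be the interval $(2^{-t_j-1},2^{-t_j}]$ if $j=1$, and its negative if $j\ge2$. Let $\mathcal E(n,t)$ be the event that $na_j\in I_j+\mathbb Z$ for all $j$.

We first prove existence, ignoring regularity. Let $T$ count the events that occur among those with $L\le t_j<2L$ for all $j$ and $N_t/2<n\le N_t$. Each has probability $2^{-m-|t|}$, so $\mathbb ET$ is at least a constant times $L^\varepsilon$.

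Take two of these events, $\mathcal E(n,t)$ and $\mathcal E(n',t')$, with $n\le n'$. Put $g=\gcd(n,n')$ and $R=n'/n$. Given $na_j$ modulo 1, the point $n'a_j$ is uniform on $n/g$ equally spaced points of the circle. The corresponding statement holds with $n$ and $n'$ exchanged. So the two $j$-th conditions hold together with probability at most

$$|I_j||I'_j|+g\min\big(|I_j|/n,\ |I'_j|/n'\big).$$

Thus

$$\mathbb P\big(\mathcal E(n,t)\mid\mathcal E(n',t')\big)\le\prod_{j=1}^m\Big(|I_j|+\frac g{n'}\min\big(1,R\,2^{t'_j-t_j}\big)\Big).$$

Expand this product, fix $(n',t')$, and sum over $(n,t)$ with $n\le n'$. The product of the first terms is $\mathbb P(\mathcal E(n,t))$. Each mixed term is at most $2^{-L}g/n'$. Since $n'\le2^{2mL}$, the mixed terms contribute $O(L^m2^{-L}\tau(n'))=O(1)$.

For the product of the second terms, note that $n$ determines $|t|$, and that $|t'|-|t|=\log_2R+O(1)$. For $l\ge0$ there are therefore $O((1+l+\log R)^{m-1})$ vectors $t$ with $\max_j(t_j-t'_j)\le l+\log_2R$. For the other $t$, the product of the minima is at most $2^{-l}$. So this product of minima has sum $O((1+\log R)^{m-1})$ over $t$. Writing $n=gu$ and $n'=gu'$, and using $m\ge2$, we find a total contribution of order at most

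$$\sum_{u'\mid n'}u'^{-m}\sum_{u\le u'}\Big(1+\log\frac{u'}u\Big)^{m-1}=O\Big(\sum_{u'\mid n'}\frac1{u'}\Big)=O(\log\log n')=O(\log L).$$

Hence $\operatorname{Var}T=O(\log L)\,\mathbb ET$, and $\mathbb P(T=0)=O(L^{-\varepsilon}\log L)$. This is summable over powers of two. So almost surely $T>0$ for all large such $L$.

When $T>0$ we have a vector $(n,p)$ with the required signs, with product at most $\eta_0$, and with $2^{-2L}<|e_j|\le2^{-L}$. Dividing it by its greatest common divisor $g_0$ divides the errors by $g_0$ and the product by $g_0^{m+1}$. By (5), the new product is at least $L^{-m-1}$ for large $L$, so $g_0\le L$. We obtain an approximation with

$$L^{-m-1}\le\eta\le\eta_0,\qquad2^{-3L}<|e_j|\le2^{-L}. \tag{6}$$

We now bound the probability that some approximation satisfying (6) is not $K$-regular. For such an approximation define $t$ by $2^{-t_j-1}<|e_j|\le2^{-t_j}$. Then $L\le t_j<3L$ and $N_t/L^2\le n\le2^mN_t$.

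Let $x$ violate regularity. There is an $s\in\mathbb N^m$ with $|s|=\lfloor\log_2(K/\eta_0)\rfloor-m$ and $|e_jx_j|\le2^{-s_j}$ for all $j$. Thus $|x_j|\le R_j:=2^{t_j+1-s_j}$, where for large $L$

$$2^{L/2}\le R_j\le2^{3L},\qquad\prod R_j=O(N_t/K).$$

There are $O(L^m(\log L)^{m-1})$ pairs $(t,s)$. Fix one.

Write $g_x=\gcd(x_1,\dots,x_m)$. For given $n$ and $x$, there are $n^{m-1}\gcd(n,g_x)$ vectors $p$ modulo $n$ with $n\mid p\cdot x$. Each accounts for a set of $a$ of measure at most $2^{-|t|}n^{-m}$. Since $\gcd(n,g_x)$ is at most the sum of the common divisors of $n$ and $g_x$, the probability for this pair $(t,s)$ is at most

$$2^{-|t|}\sum_{x\ne0}\sum_n\frac{\gcd(n,g_x)}n=O\Big(2^{-|t|}\log L\sum_{x\neq0}\tau(g_x)\Big).$$

If $l$ divides a nonzero $x$ in our box, then some $R_j\ge l$. So there are at most $3^ml^{-1}\max(l^{-1},2^{-L/2})\prod R_j$ such $x$. Summing over $l\le2^{3L}$ gives $\sum_x\tau(g_x)=O(N_t/K)$.

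The total probability is therefore

$$O\big(L^m(\log L)^m\eta_0/K\big)=O\big(L^{-\varepsilon}(\log L)^m\big).$$

This too is summable over powers of two, and the Borel–Cantelli lemma finishes the proof. ∎

With the lemmas in hand we prove the theorems, beginning with Theorem 2. Suppose an allocation is 2-optimal but not optimal. Take a smallest set of indices on which it can be improved, and number these $1,\dots,s$. Let $u^1,\dots,u^s$ be the present vectors and $v^1,\dots,v^s$ an optimal rearrangement. All coordinates are at most $X$. We must show that $s\le C\Psi$, so we may assume $s>4d+6$.

We claim that the family of all the $u^i$ and $v^i$ has volume $V\le C_1\Psi$. Suppose not, and choose a set $S$ of at most $d+2$ indices at which the extremes are attained. Consider the polytope of those $\theta\in[0,1]^s$ with

$$\theta_i=\tfrac12\ \ (i\in S),\qquad\sum\theta_i(v^i-u^i)=0,\qquad\sum\theta_i=s/2 .$$

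Give $u^i$ and $v^i$ the weights $1-\theta_i$ and $\theta_i$. The weighted cost is affine in $\theta$, and at $(\frac12,\dots,\frac12)$ it is less than the cost of $u$. So the same is true at some vertex.

At that vertex at most $d+1$ coordinates outside $S$ are fractional. The set $U$ of all fractional indices thus contains $S$ and has at most $2d+3$ members. The weighted sum over $U$ is integral, because the weighted sums over all indices and over those outside $U$ are. Applying Lemma 3 to $U$ gives an integral rearrangement cheaper than $u$. But $\sum(1-\theta_i)=s/2>|U|$, so some $\theta_i$ is zero and that index is unchanged. This contradicts the minimality of $s$ and proves the claim.

We finish with the Steinitz lemma, used as by Eisenbrand and Weismantel [2]. It says that vectors in $\mathbb R^d$ with sum zero and length at most 1, in any norm, can be ordered so that all partial sums have length at most $d$ [5]. Apply it to the vectors $v^i-u^i$, taking as unit ball

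$$|z_j|\le1+X_j\quad(j\neq j_0),\qquad|h(z)|\le W .$$

Here $W>0$, since $u$ and $v$ have different costs. The $s$ nonempty partial sums are distinct. Otherwise the indices would split into two proper subsets, on each of which the $v^i-u^i$ sum to zero, and passing from $u$ to $v$ on one of them would already be an improvement. By Lemma 2(b), $s\le C(V+\Psi)\le C\Psi$. This proves Theorem 2.

Next we prove Theorem 1. Each map $a\mapsto(a_j/a_i)_{j\neq i}$ is a diffeomorphism of $(0,\infty)^m$. So by (5), for almost every $a$ and every $\varepsilon>0$, the number $\Psi$ is at most a constant times $(\log B)^{m+\varepsilon}$. Theorem 2 now gives the upper bound.

For the lower bound, let $B$ be large and let $L$ be the largest power of two with $C2^{3L}\le B$, where $C$ is the constant of Lemma 7. Then $L$ has the order of $\log B$, and Lemmas 7 and 8 give

$$k(a,B,D)\ge k(a,B,0)\ge L^{m-O(\varepsilon)} .$$

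Letting $\varepsilon$ tend to zero through a sequence proves Theorem 1.

To obtain a single $f$, take one example for each large $L$, with $\varepsilon\to0$ slowly and with $M=\lceil C2^{3L}\rceil$ in the proof of Lemma 7. Any improvement on a set of indices may be replaced by an optimal one on that set. So by Lemma 1, the example depends only on the values of $f$ within $m+a^*$ of $M$, and only up to an affine function. These intervals are disjoint for large $L$. After adding suitable affine functions, we can join the pieces into one strictly convex function.

Finally we prove Theorem 3. For almost every $a$ we have $\Psi\le\Psi':=C(\log B)^d$. An optimal allocation has volume at most $C_1\Psi$. Otherwise Lemma 3, applied with $u^i=v^i$ and $\theta_i=0$ to at most $d+2$ indices attaining the extremes, would improve it.

Try every $j_0$ and every choice of numbers $Z_j\le X$ $(j\ne j_0)$ for which each $1+Z_j$ is a power of two. There are at most $C(\log B)^m$ choices, and one of them has the correct $j_0$ and $1+Z_j\le1+X_j<2(1+Z_j)$. Let $\bar t=(h(b)+\sum\gamma_i)/r$. For that choice, the $i$-th vector of the optimal allocation lies in

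$$Q_i=\Big\{x:\ 0\le x_j\le2(1+Z_j)\ \ (j\ne j_0),\quad|h(x)+\gamma_i-\bar t|\le C_1\Psi'/P\Big\}.$$

For every choice, Lemma 2(b) shows that $Q_i$ contains at most $C\Psi'$ integer points, and $Q_1+\dots+Q_i$ at most $Cr^d\Psi'$.

Rounding the data to $C\log B$ binary places encloses $Q_i$ in a rational parallelepiped which lies in a translate of $3Q_i$. Its integer points can be listed in polynomial time by bisection and Lenstra's algorithm for integer programming in fixed dimension [11]. We keep those in $Q_i\cap\mathbb N^d$. Dynamic programming over the partial sums $x^1+\dots+x^i$ then finds the cheapest allocation from these lists, if there is one. The best result over all choices is optimal. This proves Theorem 3.

Theorem 2 also gives information about particular lengths. Suppose they are algebraic and linearly independent over the rationals. Schmidt's theorem [13] says that $N^\varepsilon\psi(N)$ is then bounded away from zero for each $\varepsilon>0$, so $k(a,B,D)=B^{o(1)}$.

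Again, if $\psi$ is bounded away from zero, a fixed number of machines suffices, as was hoped in [1]. Thus if $1,\alpha,\beta$ are rationally independent and $k$ is unbounded for these lengths, then Littlewood's conjecture holds for at least one of the pairs $(\alpha,\beta)$, $(1/\alpha,\beta/\alpha)$, $(1/\beta,\alpha/\beta)$. We do not know whether $k$ is unbounded for every rationally independent triple.

Our methods leave two further questions open. The first concerns the cost function. The upper bound holds for every $f$, but the lower bound uses a function adapted to $a$, and for $f(t)=t^2$ the exponent may be smaller than $d-1$. The second concerns the shifts. Lemma 3 uses their boundedness to share jobs almost equally among a few machines. It would be interesting to know whether Theorem 3 remains true when the shifts may be as large as the loads.
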